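# The Battery Cost of Monotone Offloading and Autoscaling in Energy Harvesting Mobile Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A renewable-powered edge system is easiest to operate with a monotone policy, whose power demand never decreases as the battery fills. Proofs that such policies are optimal rely on convexity, which fails for whole servers and for a backup supply that takes over the entire base load. We ask how much extra battery compensates for this failure. Let $\Delta$ be the largest indivisible step of energy use. For arbitrary delay costs, expensive backup power and any finite Markov environment, we construct a monotone policy that, given $2\Delta-2$ extra units of capacity, half of them initially charged, costs no more than the optimal policy of the original system. It even matches an ideal system in which all loads are divisible. The allowance does not depend on the battery size, the discount factor or the environment statistics. A post-decision state algorithm with two energy prices learns such a policy online and is monotone in every slot. The allowance is optimal to within one unit against the ideal system. With only $K\le\Delta-2$ extra units, every monotone policy can cost nearly $\Delta/(K+2)$ times the true optimum, even when delay costs are convex.

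## I. Introduction

An off-grid edge site must decide in each time slot how much stored energy to spend on local computing and how much work to send to the cloud. Xu, Chen and Ren [1] modeled this decision as a Markov decision process (MDP) and gave a post-decision state (PDS) algorithm for learning it. They also stated that, for convex delay and power functions, the optimal power demand is non-decreasing in the battery level. This structure is valuable because it reduces the controller to a list of battery thresholds.

Energy at such a site is spent in lumps, however. A server is on or off. When the battery cannot cover the base station, the backup supply covers all of its load and the battery keeps its charge. We will see that this backup rule alone invalidates the monotonicity theorem of [1].

In this paper, we ask the resulting design question: *how much larger must the battery be for a monotone policy to do as well as the optimal one?* Rounding losses can recur in every slot, so one might expect the answer to grow with the horizon or with the number of environment states. It depends only on the size $\Delta$ of the largest lump. Our contributions are the following.

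- We prove that $2\Delta-2$ extra units suffice, without convexity. The resulting policy is stationary, deterministic and monotone, and it matches the ideal divisible system from every initial state (Theorem 2).
- We obtain the policy from a new dynamic program with two prices, one for running empty and one for overflowing. The program is a contraction and can be learned from one trajectory (Theorem 1). After an almost surely finite time, every learned policy satisfies the guarantee exactly.
- We show that with $2\Delta-4$ extra units it can be impossible for any policy, monotone or not, to match the divisible system (Theorem 3).
- We show that without extra capacity, the worst-case ratio of the best monotone cost to the optimal cost lies between $\Delta/2$ and $\Delta$. At least $\Delta-2$ extra units are needed to remove this loss (Theorem 4).

Section II reviews related work. Sections III and IV give the model and the problem. Section V presents the algorithm and Section VI analyzes it. Section VII gives worst-case instances, and Section VIII concludes.

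## II. Related Work

Monotonicity in the battery level is known for several energy harvesting models with concave rewards, e.g. [2], [3]. For discrete power levels, Bacinoglu and Uysal-Biyikoglu [4] proposed a threshold heuristic. The work closest to our question is that of Sayedana and Mahajan [5]. For a transmitter with a data queue, they found by exhaustive search an example in which the best battery-monotone policy loses 5.6%. We treat the model of [1], which has no data queue, and give worst-case bounds together with a construction that needs no search.

Without harvesting and base load, our model contains the dynamic stochastic knapsack problem, whose optimal policy need not be monotone [6]. For that problem, Lin, Lu and Yao [7] gave simple policies with a loss of the order of the square root of the capacity. Re-solving methods attain bounded loss in related models, with constants that depend on the arrival statistics [8]. Our guarantee allows replenishment, overflow and arbitrary Markov correlation.

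Comparing against an optimum that has fewer resources goes back to Sleator and Tarjan [9]. The closest technique is the cost-preserving rounding of Swamy, Traub, Vargas Koch and Zenklusen [10], which builds on work of Linhares and Swamy and also doubles the rounding error. It rounds a whole vector of decisions. On a scenario tree this gives a history-dependent schedule, with no guarantee of stationarity, monotonicity or compliance with the backup rule. Online rounding of unit-size items is studied in [11]. To our knowledge, no earlier result obtains a lossless guarantee of this kind with a monotone feedback policy.

We also use three established ideas: batch PDS updates [1], learning the slopes of a convex value function [12], and splitting a cost between two copies of a problem, known as Lagrangian decomposition [13]. The new ingredient is a split under which both copies accept the same indivisible action.

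## III. System Model

We use the MDP of [1]. Energy is measured in integer units.

### A. Workload and environment model

The exogenous state $x$ collects the workload, the weather and the network congestion, and takes finitely many values. Given $x$, the harvest $g\ge0$ and the next state $x'$ have a fixed joint law with finite support, independent of the past and of the action. They are observed after the decision. We write $\mathbb E_x$ for expectation over $(g,x')$.

### B. Cost and power model

The base station needs $d(x)\ge0$ units per slot. The computing demand $a$ lies in a finite set $\mathcal A(x)\subset\mathbb Z_{\ge0}$ containing $0$. Let $c(x,a)\ge0$ be the expected delay and depreciation cost after offloading and autoscaling have been optimized for that demand. Backup energy costs $\phi>0$ per unit. The model of [1] takes $\phi$ to be large, which we make precise as follows.

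**Assumption 1.** For all $x$ and all positive $a\in\mathcal A(x)$, we have $c(x,0)-c(x,a)<\phi a$.

Thus it would never pay to run servers on backup power. Nothing else is assumed about $c$.

### C. Battery model

The battery has capacity $B$ and level $b\in\{0,\dots,B\}$.

- If $b<d(x)$, then $a=0$, the cost is $c(x,0)+\phi d(x)$, and the post-decision level is $y=b$.
- If $b\ge d(x)$, the controller picks $a\le b-d(x)$, the cost is $c(x,a)$, and $y=b-d(x)-a$.

The next level is $\min\{y+g,B\}$.

## IV. Problem Formulation

**Draws.** Call $n=b-y$ the *draw*. Its cost is
$$f(x,0)=c(x,0)+\phi d(x),\qquad f(x,d(x)+a)=c(x,a).$$
A draw is feasible if $n\le b$, and if $n\ge d(x)$ whenever $b\ge d(x)$.

**Steps.** Fix $x$, and let $\bar n$ be the smallest minimizer of $f(x,\cdot)$. Let $\hat f(x,\cdot)$ be the lower convex envelope of $f(x,\cdot)$ on $[0,\bar n]$, continued as a constant beyond $\bar n$. Let
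$$0=n_0<n_1<\dots<n_J=\bar n$$
be the draws in $[0,\bar n]$ at which $f=\hat f$. Step $j$ has size and saving rate
$$q_j=n_j-n_{j-1},\qquad \sigma_j=\frac{f(x,n_{j-1})-f(x,n_j)}{q_j}.$$
Assumption 1 gives $\phi\ge\sigma_1\ge\dots\ge\sigma_J>0$. If $d(x)>0$, it also gives $n_1=d(x)$, $\sigma_1=\phi$, and $\sigma_j<\phi$ for $j\ge2$.

The *step size* $\Delta$ is the largest $q_j$ over all states, or $1$ if there are no steps. For example, if each server uses $q$ units and the cost is convex in the number of servers, then $\Delta\le\max\{q,\max_x d(x)\}$.

**Policies.** Fix a discount factor $\delta\in(0,1)$. Let $C_B^\pi(x,b)$ be the expected discounted cost of a policy $\pi$ with capacity $B$, and let $C_B^*(x,b)$ be its minimum. A policy is *monotone* if it is stationary and deterministic and its computing demand is non-decreasing in $b$ for every $x$. Equivalently, its draw is non-decreasing in $b$.

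**The divisible system.** This system may draw any $n\in\{0,\dots,b\}$ at cost $\hat f(x,n)$. It can therefore run a fraction of a server and buy only the missing part of the base load. Its optimal cost $\hat C_B$ satisfies $\hat C_B\le C_B^*$.

We record two standard facts. A function on the integers is convex if its increments are non-decreasing.

**Lemma 1.** *Let $F$ be convex on $\{0,\dots,N\}$, where $N\le\infty$, and let $V$ be convex on $\mathbb Z_{\ge0}$. Put*
$$H(b)=\min_{0\le n\le\min\{b,N\}}[F(n)+V(b-n)].$$
*Then $H(b)-H(b-1)$ is the $b$-th smallest entry in the combined list of increments of $F$ and $V$. Minimizers $n^*(b)$ can be chosen so that $n^*(b)$ and $b-n^*(b)$ are both non-decreasing.*

*Proof.* Each $n$ selects a prefix of each increment list, with $b$ entries in total. Merging the two sorted lists selects the $b$ smallest entries, and both prefixes grow with $b$. ∎

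**Lemma 2.** *The function $\hat C_B(x,\cdot)$ is convex, with increments in $[-\phi,0]$.*

*Proof.* If $C$ has these properties, then $y\mapsto\delta\mathbb E_xC(x',\min\{y+g,B\})$ is convex with increments in $[-\delta\phi,0]$. By Lemma 1, value iteration from zero preserves the properties, and they pass to the limit. ∎

Our goal is a monotone policy that matches $\hat C_B$ on a battery of capacity
$$T=B+2k,\qquad\text{where } k=\Delta-1 .$$

## V. Two-Price Post-Decision State Based Online Learning

The construction can be read as an agreement between two controllers. The first values a stored unit at $v$, fears an empty battery, and tolerates rounding its draw down. The second pays $w$ to store a unit, fears a full battery, and tolerates rounding up. For each unit of step $j$, the first earns $\alpha_j$ and the second pays $\beta_j$, where $\alpha_j-\beta_j=\sigma_j$. We choose this split so that one action suits both.

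### A. Post-Decision Prices

A *price pair* consists of real functions $v(x,y)$ and $w(x,y)$ of $y\in\mathbb Z_{\ge0}$, both constant for $y\ge T+1$. For each $x$, which we now suppress, we require:

- **(P1)** $v$ is non-increasing, $w$ is non-decreasing, and $w(y)\le v(y')$ for all $y,y'$.
- **(P2)** $w(0)=w(\Delta)$.
- **(P3)** $v(0)\le w(0)+\delta\phi$.

The price pairs form a closed convex set $\mathcal P$ that contains zero. For $y<0$, put $v(y)=+\infty$ and $w(y)=w(0)$.

Define the split by
$$\gamma_j=\min_{y\ge0}\max\{v(y),\ \sigma_j+w(y+q_j)\},\tag{1}$$
$$\alpha_j=\max_{1\le l\le J}\big[\gamma_l-(\sigma_l-\sigma_j)^+\big],\qquad \beta_j=\alpha_j-\sigma_j.\tag{2}$$
Then $\alpha_j$ is non-increasing in $j$, and $\beta_j=\max_l[\gamma_l-\max\{\sigma_l,\sigma_j\}]$ is non-decreasing. Also $\alpha_j\ge\gamma_j$, so $\beta_j\ge w(0)$. Put $\alpha_0=\beta_{J+1}=+\infty$ and $\alpha_{J+1}=\beta_0=-\infty$.

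For $0\le b\le T$, define the pre-decision prices as follows.

- $p(b)$ is the $(b+1)$-th largest entry in the list consisting of $v(0),v(1),\dots$ and $q_j$ copies of $\alpha_j$ for each $1\le j\le J$.
- $r(b)$ is the $(b+1)$-th smallest entry in the list consisting of $w(0),w(1),\dots$ and $q_j$ copies of $\beta_j$ for each $1\le j\le J$.

In particular, $r(0)=w(0)$. Overflow is priced by
$$p(u)=r(u)=p(T)\qquad\text{for }u>T.\tag{3}$$

### B. The algorithm

Start from $v=w=0$. In each slot, observe $(x,b)$ and do the following.

**Step 1.** Compute $\alpha,\beta,p,r$ at $x$, and put $y_j=b-n_j$. Call step $j\in\{1,\dots,J\}$ *active* if
$$\alpha_j>p(b),\quad\text{or}\quad \alpha_j>v(y_{j-1}-\Delta),\quad\text{or}\quad \beta_j<w(y_{j-1}).\tag{4}$$
Draw $n_i$, where $i$ is the number of active steps.

**Step 2.** Observe $(g,x')$. For every $y$, form the targets
$$v^+(y)=\delta\,p(x',y+g),\qquad w^+(y)=\delta\,r(x',\max\{y,\Delta\}+g).\tag{5}$$

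**Step 3.** If this is the $N$-th visit to $x$, update
$$(v,w)(x,\cdot)\leftarrow\Big(1-\frac1N\Big)(v,w)(x,\cdot)+\frac1N(v^+,w^+).$$

The algorithm uses the one-slot costs but not the law of $(g,x')$. When that law is known, one can instead iterate the map
$$\Phi(v,w)(x,\cdot)=\mathbb E_x(v^+,w^+).$$

## VI. Algorithm Analysis

### A. Convergence of the learning algorithm

We begin with three inequalities that are used throughout.

**Lemma 3.** *Fix a price pair and a state $x$. For every integer $y$ and $1\le j\le J$,*
$$\min\{v(y),\sigma_j+w(y+q_j)\}\le\alpha_j\le\max\{v(y),\sigma_j+w(y+\Delta)\}.\tag{6}$$
*For $0\le b\le T$, $0\le j\le J$ and $y_j=b-n_j$,*
$$\min\{\alpha_j,v(y_j)\}\le p(b)\le\max\{\alpha_{j+1},v(y_j)\},\tag{7}$$
$$\min\{\beta_{j+1},w(y_j)\}\le r(b)\le\max\{\beta_j,w(y_j)\}.\tag{8}$$

*Proof.* Let $y^*$ attain the minimum in (1). If $y\ge y^*$, then $v(y)\le\gamma_j$. Otherwise $\sigma_j+w(y+q_j)\le\gamma_j$. This gives the lower bound in (6). For the upper bound, substitute $\gamma_l\le\max\{v(y),\sigma_l+w(y+\Delta)\}$ into (2).

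The other bounds follow by counting. If $\alpha_j$ and $v(y_j)$ both exceed $p(b)$, then at least $n_j+(y_j+1)^+\ge b+1$ entries exceed $p(b)$. If both are below $p(b)$, then $y_j\ge0$, and at most $n_j+y_j=b$ entries are at least $p(b)$. Either case contradicts the definition of $p(b)$.

Likewise, if $\beta_j$ and $w(y_j)$ are both below $r(b)$, then at least $b+1$ entries are below $r(b)$. If $\beta_{j+1}$ and $w(y_j)$ both exceed $r(b)\ge w(0)$, then $y_j\ge0$, and at most $b$ entries are at most $r(b)$. Both cases are impossible. ∎

**Theorem 1.** *The map $\Phi$ sends $\mathcal P$ into itself and is a $\delta$-contraction in the maximum norm. It therefore has a unique fixed point $(v^*,w^*)\in\mathcal P$. The iterates of the learning algorithm stay in $\mathcal P$. If the exogenous chain is irreducible, they converge almost surely to $(v^*,w^*)$.*

*Proof.* We first check that each target (5) satisfies the conditions on a price pair. Taking $j=0$ in (7) and (8) gives
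$$r(T)\le w(T)\le v(T)\le p(T).$$
Together with (3), this shows that $p$ is non-increasing, that $r$ is non-decreasing, and that
$$r(u)\le p(T)\le p(u')\qquad\text{for all }u,u'\ge0.\tag{9}$$
So the target satisfies (P1). Property (P2) and constancy for $y\ge T+1$ are immediate. By (6) at $y=0$, (P2) and (P3),
$$p(0)=\max\{\alpha_1,v(0)\}\le w(0)+\phi=r(0)+\phi.$$
This gives (P3) for the target. Since the conditions are convex, both $\Phi$ and Step 3 preserve $\mathcal P$.

Maxima, minima and order statistics are 1-Lipschitz in the maximum norm. Hence $\gamma,\alpha,\beta,p,r$ are 1-Lipschitz functions of $(v,w)$, and $\Phi$ is a $\delta$-contraction. Cutting the lists defining $p(b)$ and $r(b)$ at $v(b)$ and $w(b)$ changes nothing on $\mathcal P$, and extends $\Phi$ to a contraction on all real arrays.

We now use the convergence theorem of Tsitsiklis [14, Theorem 3]. It states that an asynchronous stochastic approximation of a maximum-norm contraction converges almost surely to the fixed point under two conditions:

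- Each coordinate has adapted step sizes in $[0,1]$, with infinite sum and uniformly bounded sum of squares.
- The noise has conditional mean zero and conditional variance at most a constant times $1+\|(v,w)\|_\infty^2$.

The first holds because every $x$ is visited infinitely often. The second follows from the definition of $\Phi$ and the Lipschitz property. ∎

### B. Structure of the Policy

Fix a price pair and $(x,b)$, and abbreviate $p=p(b)$ and $r=r(b)$. Call an index $i\in\{0,\dots,J\}$ *balanced* if, with $y=b-n_i$,
$$\alpha_{i+1}\le p\le\alpha_i,\qquad v(y)\le p\le v(y-\Delta),\tag{10}$$
$$\beta_i\le r\le\beta_{i+1},\qquad w(y)\le r\le w(y+\Delta).\tag{11}$$
These conditions express that both controllers accept the draw $n_i$. The next lemma is the central step.

**Lemma 4.** *For every price pair, rule (4) defines a feasible monotone policy, and the index it selects is balanced.*

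*Proof.* Each condition in (4) remains true when $j$ decreases or $b$ increases. So the active steps are $1,\dots,i$, and $i$ is non-decreasing in $b$. Put $y=y_i$.

*Consequences of step $i+1$ being inactive.* We have
$$\alpha_{i+1}\le p,\qquad \alpha_{i+1}\le v(y-\Delta),\qquad w(y)\le\beta_{i+1}.$$
These also hold when $i=J$. Now (7) gives $p\le v(y-\Delta)$, and (8) gives $w(y)\le r\le\beta_{i+1}$.

*Consequences of step $i$ being active.* It suffices to prove
$$v(y)\le\alpha_i,\qquad \beta_i\le w(y+\Delta),\qquad \beta_i\le r.\tag{12}$$
Indeed, (7) then gives $v(y)\le p\le\alpha_i$, and (8) gives $r\le w(y+\Delta)$. For $i=0$, (12) is trivial, so let $i\ge1$.

Suppose first that $\beta_i<w(y_{i-1})=w(y+q_i)$. The lower bound in (6) gives $v(y)\le\alpha_i$. The second inequality in (12) holds because $q_i\le\Delta$. The third follows from (8) with $j=i-1$.

Suppose instead that one of the first two conditions in (4) holds for step $i$. Then $v(y)<\alpha_i$: under the first condition this follows from (7), and under the second from $y\ge y_{i-1}-\Delta$. The upper bound in (6) now gives $\beta_i\le w(y+\Delta)$.

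It remains to exclude $\beta_i>r$ in this case. If $\beta_i>r$, then (8) gives $w(y_{i-1})\le r<\beta_i$. The upper bound in (6), taken at $y_{i-1}-\Delta$, gives $\alpha_i\le v(y_{i-1}-\Delta)$. So step $i$ must be active through the first condition, $\alpha_i>p$. Let $l$ attain the maximum in (2) for $\alpha_i$.

- If $l\ge i$, then $\alpha_l\ge\gamma_l=\alpha_i>p$, so (7) gives $v(y_l)\le p<\gamma_l$. Also $\sigma_l+w(y_{l-1})\le\sigma_i+w(y_{i-1})<\alpha_i=\gamma_l$.
- If $l<i$, then $\gamma_l=\sigma_l+\beta_i\ge\alpha_i$, so $v(y_l)\le v(y)<\gamma_l$. Also $\beta_l\ge\gamma_l-\sigma_l=\beta_i>r$. Hence (8) gives $w(y_{l-1})\le r$, and so $\sigma_l+w(y_{l-1})<\gamma_l$.

In both cases $\max\{v(y_l),\sigma_l+w(y_l+q_l)\}<\gamma_l$, contradicting (1). Thus $i$ is balanced.

*Feasibility.* Since $v(y)\le p<\infty$, we have $y\ge0$. Now suppose $b\ge d(x)>0$. Then $y_1\ge0$ and $\alpha_1\ge\phi+w(0)$. By (P3), $v(y_1)<\phi+w(0)$. If $J\ge2$, then (6) at $y=0$, (P2), (P3) and $\sigma_2<\phi$ give $\alpha_2<\phi+w(0)$. If $J=1$, then $\alpha_2=-\infty$. Hence (7) gives $p<\alpha_1$. So step 1 is active, and the battery serves the base load as required. ∎

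### C. Performance of the Policy

In this subsection all prices are those of the fixed point, and we omit the stars. We first turn them into value functions.

Define convex functions $f_1,f_2$ on $\{0,\dots,n_J\}$ by $f_1(x,0)=f(x,0)$ and $f_2(x,0)=0$, with increments $-\alpha_j$ and $\beta_j$, respectively, throughout step $j$. Then $f_1+f_2=\hat f$. For constants $a_1(x),a_2(x)$ chosen below, put
$$V_1(x,y)=a_1(x)-\sum_{u=0}^{y-1}v(x,u),\qquad V_2(x,y)=a_2(x)+\sum_{u=1}^{y}w(x,u),$$
$$C_\nu(x,b)=\min_{0\le n\le\min\{b,n_J\}}\big[f_\nu(x,n)+V_\nu(x,b-n)\big],\qquad \nu=1,2,\quad 0\le b\le T.\tag{13}$$
Since $w(0)$ is a smallest entry of the list defining $r$, Lemma 1 gives
$$C_1(x,u)-C_1(x,u+1)=p(x,u),\qquad C_2(x,u+1)-C_2(x,u)=r(x,u+1)\tag{14}$$
for $u<T$. We use (14) to extend $C_1$ and $C_2$ to convex functions on all of $\mathbb Z_{\ge0}$.

By the fixed-point equations, $V_\nu(x,y)-\delta\mathbb E_xC_\nu(x',y+g)$ is constant in $y$, on $y\ge0$ for $\nu=1$ and on $y\ge k$ for $\nu=2$. Adding a vector $h$ to $a_\nu$ changes these constants by $(I-\delta P)h$, where $P$ is the exogenous transition matrix. As $I-\delta P$ is invertible, we can choose $a_1,a_2$ so that
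$$\begin{aligned}V_1(x,y)&=\delta\mathbb E_xC_1(x',y+g)&&(y\ge0),\\ V_2(x,y)&=\delta\mathbb E_xC_2(x',y+g)&&(y\ge k).\end{aligned}\tag{15}$$

Our pre-decision and post-decision potentials are
$$U=C_1+C_2+k(p+r),\qquad Y=V_1+V_2+k(v+w).$$
The terms multiplied by $k$ pay for rounding.

**Lemma 5.** *If $i$ is balanced at $(x,b)$, then $f(x,n_i)+Y(x,b-n_i)\le U(x,b)$.*

*Proof.* Suppress $x$ and put $y=b-n_i$. Take any $n$ allowed in (13), and put $y'=b-n$.

The first part of (10) gives $f_1(n_i)-f_1(n)\le p\,(y-y')$. Therefore
$$f_1(n_i)+V_1(y)-f_1(n)-V_1(y')\le V_1(y)-V_1(y')+p\,(y-y').$$
If $y'\ge y$, the right side is non-positive because $v(y)\le p$. If $y'<y$, it equals $\sum_{u=y'}^{y-1}(p-v(u))$. By (10), the terms with $u\le y-\Delta$ are non-positive. At most $k$ terms remain, each at most $p-v(y)$, which is non-negative. Choosing a minimizing $n$ gives
$$f_1(n_i)+V_1(y)\le C_1(b)+k\,(p-v(y)).\tag{16}$$

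Similarly, (11) gives
$$f_2(n_i)+V_2(y)-f_2(n)-V_2(y')\le V_2(y)-V_2(y')+r\,(y'-y).$$
The right side is non-positive if $y'\le y$. Otherwise it equals $\sum_{u=y+1}^{y'}(r-w(u))$, and the terms with $u\ge y+\Delta$ are non-positive. Hence
$$f_2(n_i)+V_2(y)\le C_2(b)+k\,(r-w(y)).\tag{17}$$
Add (16) and (17), and use $f_1(n_i)+f_2(n_i)=f(n_i)$. ∎

**Lemma 6.** *For every $y\ge0$, we have $\delta\mathbb E_xU(x',\min\{y+g,T\})\le Y(x,y)$.*

*Proof.* By (3) and (14), $C_1+C_2$ is constant on $u\ge T$. Thus, by (9),
$$U(u)-U(T)=k\,(p(T)-r(T))\ge0\qquad\text{for }u>T.$$
It therefore suffices to bound $\delta\mathbb E_xU(x',y+g)$.

By (15) and the fixed-point equations, the terms $C_1+kp$ contribute exactly $V_1(x,y)+kv(x,y)$. If $y\ge\Delta$, the terms $C_2+kr$ contribute exactly $V_2(x,y)+kw(x,y)$. If $y\le k$, then (P2), (15) and the monotonicity of $r$ give
$$\begin{aligned}V_2(x,y)+kw(x,y)&=V_2(x,k)+y\,w(x,\Delta)\\&=\delta\mathbb E_x\big[C_2(x',k+g)+y\,r(x',\Delta+g)\big]\\&\ge\delta\mathbb E_x\big[C_2(x',y+g)+(k-y)\,r(x',y+g)+y\,r(x',y+g)\big].\end{aligned}$$
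The last line is the contribution of $C_2+kr$. ∎

We can now prove the main result.

**Theorem 2.** *Let $\pi^*$ be the monotone policy that rule (4) assigns to $(v^*,w^*)$. For every $x$ and $0\le b\le B$,*
$$C^{\pi^*}_{B+2\Delta-2}(x,\,b+\Delta-1)\ \le\ \hat C_B(x,b)\ \le\ C_B^*(x,b).\tag{18}$$
*If the exogenous chain is irreducible, then almost surely there is a finite time after which every policy held by the learning algorithm satisfies (18) in place of $\pi^*$.*

*Proof.* Let $\pi$ be any feasible policy whose indices are balanced for the fixed point. Lemmas 5 and 6 show that $U$ is at least the one-slot cost of $\pi$ plus $\delta$ times the expected next value of $U$. Iterating gives $C_T^\pi\le U$.

Define
$$L(x,z)=C_1(x,z)+C_2(x,z+2k),\qquad z\ge0.$$
Convexity and (14) give
$$C_1(z+k)+kp(z+k)\le C_1(z),\qquad C_2(z+k)+kr(z+k)\le C_2(z+2k).$$
Hence $U(x,z+k)\le L(x,z)$.

It remains to show that $L\le\hat C_B$. By (9) and (14), $L$ is non-increasing in $z$. Let $0\le n\le z\le B$ and put $n'=\min\{n,n_J\}$. Since $z+2k\le T$, formula (13) applies to both terms of $L(x,z)$. Using $n'$ in both, and then (15), we get
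$$\begin{aligned}L(x,z)&\le\hat f(x,n')+V_1(x,z-n')+V_2(x,z-n'+2k)\\&=\hat f(x,n)+\delta\mathbb E_xL(x',z-n'+g)\\&\le\hat f(x,n)+\delta\mathbb E_xL(x',\min\{z-n+g,B\}).\end{aligned}$$
Iterating along an optimal policy of the divisible system gives $L\le\hat C_B$. Thus $\pi$ satisfies (18). By Lemma 4, this applies to $\pi^*$.

For the last statement, note that the price pairs for which a given index is balanced at a given $(x,b)$ form a closed set. There are finitely many triples $(x,b,i)$. So, in some neighborhood of $(v^*,w^*)$, every balanced index is also balanced for $(v^*,w^*)$. By Theorem 1, the iterates almost surely enter this neighborhood and stay there. Lemma 4 then shows that the argument above applies to their policies. ∎

There are finitely many monotone policies, so one of them satisfies (18) along a sequence $\delta\uparrow1$. Multiplying by $1-\delta$ gives the same guarantee for long-run average cost.

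The theorem also gives a comparison at equal capacity. Let $C_0(x)=\mathbb E[\sum_t\delta^tf(x_t,0)\mid x_0=x]$ be the cost of a site without a battery.

**Corollary 1.** *Let $T>2\Delta-2$ and $\theta=1-(2\Delta-2)/T$. For $0\le b\le T$,*
$$C_0(x)-C_T^{\pi^*}(x,\lceil\theta b\rceil+\Delta-1)\ \ge\ \theta\,\big[C_0(x)-C_T^*(x,b)\big].$$

*Proof.* Here $B=\theta T$. The merging argument of Lemma 1 also applies to linear interpolants. By Lemma 2, the interpolant of $\hat C_B$ therefore solves the Bellman equation with real levels and draws, so allowing real draws does not lower $\hat C_B$.

Start the divisible system at $\lceil\theta b\rceil$, and let it draw $\theta n$ whenever the optimal policy for capacity $T$ draws $n$. By induction, its level is always at least $\theta$ times that policy's level, so these draws are feasible. By convexity, they cost at most $\theta f(x,n)+(1-\theta)f(x,0)$. Now apply (18). ∎

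## VII. Worst-Case Instances

### A. Comparison with the Divisible System

The next instance forces the battery to move up by $\Delta-1$ and down by $\Delta$. The residue argument is the one behind minimum buffer sizes in synchronous dataflow [15].

**Theorem 3.** *For every $\Delta\ge2$, there is an instance with two exogenous states and step size $\Delta$ that has the following property for all $\delta$ close to $1$. For every $0\le K\le2\Delta-4$, every policy $\pi$ and every initial level $b$,*
$$C^\pi_{B+K}(x,b)>\hat C_B(x,B).$$

*Proof.* Let $B=\Delta$, $\phi=2$ and $\varepsilon=1/(2\Delta^2)$. The harvest is $\Delta$ in every slot, and two states alternate. Each state has one server.

| State | Base load | Server demand | Cost if off | Cost if on |
|---|---|---|---|---|
| 1 | $\Delta-1$ | $\Delta$ | $(1+\varepsilon)\Delta$ | $0$ |
| 2 | $2$ | $\Delta-1$ | $\Delta-1$ | $0$ |

Measure savings relative to serving only the base loads. The divisible system can draw $\Delta$ in every slot. It then saves $(1+\varepsilon)+(\Delta-2)=\Delta-1+\varepsilon$ per two-slot period.

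Now take any policy with capacity $\Delta+K$. After the first slot the level is at least $\Delta$, so the battery serves every base load. Put $\rho=b-\Delta$ in state 1 and $\rho=b-\Delta-1$ in state 2. Then $\rho\in\{-1,\dots,K\}$, a set of at most $2\Delta-2$ values.

In a slot without overflow, $\rho$ changes in only two cases. It falls by $\Delta$ if the server is on in state 1, and it rises by $\Delta-1$ if the server is off in state 2. Both moves add $\Delta-1$ modulo $2\Delta-1$, and these two numbers are coprime. So $2\Delta-2$ moves without an overflow would visit $2\Delta-1$ distinct values, which is impossible.

Suppose that $W$ units overflow during $N$ periods. Then at most $W$ slots have an overflow, so the server is on in state 1 at most $(2\Delta-2)(W+1)+O(1)$ times. By energy balance, the servers receive at most $(\Delta-1)N-W+O(1)$ units. The total saving is therefore at most
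$$(\Delta-1)N-W+\varepsilon\Delta(2\Delta-2)(W+1)+O(1)\le(\Delta-1)N+O(1),$$
where the constants depend only on $\Delta$.

The policy's cumulative excess cost through slot $t$ thus satisfies $S_t\ge\varepsilon t/2-O(1)$. Its discounted excess cost is $(1-\delta)\sum_t\delta^tS_t$, which is positive for $\delta$ close to $1$, uniformly over policies. ∎

### B. Comparison with the Optimal Policy

**Theorem 4.**

*(a) Every instance has a monotone policy $\pi$ with $C_B^\pi\le\Delta\,C_B^*$ in every state.*

*(b) Let $0\le K\le\Delta-2$, $B\ge2\Delta$ and $\delta\in(0,1)$. There is an instance with step size $\Delta$, $c\equiv0$ and an irreducible environment, and a state $x_0$, such that every monotone policy $\pi$ and every initial level $b$ satisfy*
$$C_{B+K}^\pi(x_0,b)\ge\frac{\delta\Delta}{K+2}\,C_B^*(x_0,B)\qquad\text{and}\qquad C_{B+K}^\pi(x_0,b)>0.$$

*Proof.* (a) By Lemmas 1 and 2, the divisible system has optimal draws $n^*(x,b)$ such that $n^*$ and $b-n^*$ are non-decreasing in $b$. A stored unit is worth at most $\delta\phi<\phi$, so $n^*\ge\min\{b,d(x)\}$. Let $\pi$ draw the largest $n_j\le n^*(x,b)$. This policy is feasible and monotone.

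Run both systems from the same state with the same exogenous sequence. Since $b-n^*$ is non-decreasing, the level $b_t$ under $\pi$ stays at least the divisible level $z_t$. Put $n=n^*(x_t,z_t)$. If $n\ge n_J$, the two one-slot costs are equal. If $n_{j-1}\le n<n_j$, then $\pi$ pays at most $f(x_t,n_{j-1})$, whereas
$$\hat f(x_t,n)\ge\frac{n_j-n}{q_j}f(x_t,n_{j-1})\ge\frac{f(x_t,n_{j-1})}{\Delta}.$$
Hence $C_B^\pi\le\Delta\hat C_B\le\Delta C_B^*$.

(b) Put $m=K+2$ and $\mathcal A(x)=\{0,\dots,B+K\}$. The environment cycles through the following slots. Each slot of the cycle is a separate exogenous state, and $x_0$ is the first.

| Phase | Slots | Base load | Harvest |
|---|---|---|---|
| Drain | $B-m$ | $1$ | $0$, except in the last slot |
| Decision | $1$ | $1$ | $1$ |
| First peak | $1$ | $m$ | $\Delta-m+1$ |
| Second peak | $1$ | $\Delta$ | $B+K$ |

The last drain slot harvests $0$ with probability $m/\Delta$ (the *low* outcome) and $m-1$ otherwise (the *high* outcome). The battery can serve the second peak only if its post-decision level at the first peak is at least $m-1$. This requires that it enter the first peak at level exactly $m-1$, or at level at least $2m-1$.

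A full battery of capacity $B$ that spends nothing on computing reaches the decision slot at level $m$ or $2m-1$. At level $2m-1$, choose $a=0$ and serve both peaks. At level $m$, choose $a=1$. The backup supply then takes the first peak, and the battery serves the second. The expected cost per cycle is $\phi m^2/\Delta$, paid at the first peak.

Now consider a monotone policy with capacity $B+K$. Its post-decision level at the end of the drain phase is at most $m+K=2m-2$. Let $b_{\rm lo}$ and $b_{\rm hi}$ be its levels on entering the first peak under the two outcomes. Then $b_{\rm lo}\le2m-2$. Monotonicity in the decision slot gives $b_{\rm hi}\le b_{\rm lo}+m-1$.

- If $b_{\rm lo}\ne m-1$, the low outcome needs backup at the second peak. The expected cost is at least $(m/\Delta)\phi\Delta=\phi m$.
- If $b_{\rm lo}=m-1$, then $b_{\rm hi}\le2m-2$. Each outcome needs backup at one of the peaks, at a cost of at least $\phi m$.

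So every cycle has expected cost at least $\phi m$, paid at most one slot after the first peak. Summing the discounted costs over cycles proves the claim. ∎

Taking $K=0$ and $\delta\Delta>2$ gives an instance in which no optimal policy is monotone. This remains true if a fixed convex delay and depreciation cost is added and $\phi$ is large enough. Hence Theorem 2 of [1] does not hold as stated. The induction in Lemma 2 of that paper omits the backup branch of the dynamics.

## VIII. Conclusion

In this paper, we studied what it costs to run an energy harvesting edge system with battery thresholds when its loads are indivisible. On the original battery, the worst-case loss is a factor of order $\Delta$. With $2\Delta-2$ extra units, a monotone policy that can be learned online performs at least as well as a perfectly divisible system. Against that benchmark, only the value $2\Delta-3$ remains undecided. Against the true optimum, we have placed the required allowance between $\Delta-2$ and $2\Delta-2$ but have not determined its exact value. Leaky batteries and backup power that violates Assumption 1 are also left for future work.
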